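# Sharp Consistency Thresholds for Spectral Regularization Algorithms with a Given Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the parameter of a spectral regularization algorithm may tend to zero. Consider the regularizations of positive qualification whose rescaled profiles have a given concave modulus of continuity $\omega$. Given $\lambda_m\to0$, all of them are consistent in mean square, for all normalized Mercer kernels and all distributions with square integrable output, if and only if
$$\liminf_{m\to\infty}\ m\lambda_m^\alpha\Big(1+\int_{1/m}^1\frac{\omega(h)^2}{h}\,dh\Big)^{-1}>0.$$
Here $\lambda^\alpha$ is the spectral scale of the regularization. For every Hölder exponent below $1/2$, we also construct an algorithm that is universally consistent in mean square at $\lambda_m^\alpha=1/m$, although its error is almost surely unbounded for some kernel and some distribution with bounded output.

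## 1. Introduction

This paper asks how little regularization a spectral algorithm needs in order to be consistent.

Let $K$ be a Mercer kernel on a compact metric space $X$, normalized so that $K(x,x)\le1$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space and $K_x=K(\cdot,x)$. The observations $z_i=(x_i,y_i)$ are drawn independently from a distribution $\rho$ on $X\times\mathbb R$ with $\int y^2d\rho<\infty$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. The target is the projection $f_{\mathcal H}^+$ of the regression function onto the closure of $\mathcal H_K$ in $L^2_{\rho_X}$. On $\mathcal H_K$, put
$$L_Kf=\int f(x)K_x\,d\rho_X,\qquad T_{\mathbf x}f=\frac1m\sum_{i=1}^mf(x_i)K_{x_i}.$$

We use the regularizations of Zhu and Sun [1], which extend those of [2]. Throughout, $0<\alpha\le1$ is fixed and $\tau=\lambda^\alpha$.

**Definition 1.1.** A *regularization* is a family of continuous functions $g_\lambda:[0,1]\to\mathbb R$, $0<\lambda\le1$, such that for some $B,D,\gamma_\nu$ and some $\nu>0$,
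$$|\sigma g_\lambda(\sigma)|\le D,\qquad |g_\lambda(\sigma)|\le B/\tau,\qquad |1-\sigma g_\lambda(\sigma)|\,\sigma^\nu\le\gamma_\nu\tau^\nu.\tag{1.1}$$

The exponent $\nu$ may always be decreased, at the cost of changing $\gamma_\nu$. The associated algorithm is
$$f_{\mathbf z}^\lambda=g_\lambda(T_{\mathbf x})\,\frac1m\sum_{i=1}^my_iK_{x_i}.$$
We call it *universally consistent* along $(\lambda_m)$ if $E\|f_{\mathbf z}^{\lambda_m}-f_{\mathcal H}^+\|_\rho^2\to0$ for all $X,K,\rho$ as above.

**Definition 1.2.** The *profile* $G_\lambda$ of a regularization is defined by
$$G_\lambda\Big(\frac{\tau}{\sigma+\tau}\Big)=(\sigma+\tau)g_\lambda(\sigma).$$
A *modulus* is a nondecreasing concave function $\omega:(0,\infty)\to(0,1]$. The class $\mathcal G(\omega)$ consists of the regularizations with $|G_\lambda(u)-G_\lambda(u')|\le C\omega(|u-u'|)$ for some $C$ independent of $\lambda$.

The function $\omega(h)/h$ is nonincreasing. Since $|G_\lambda|\le B+D$, the choice $\omega\equiv1$ gives all regularizations.

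**Example 1.3.** Regularized least squares, coefficient regularization [3], and Landweber iteration [4] have Hölder continuous profiles; see Section 5.

**Example 1.4.** Let $\Phi$ be continuous on $[0,\infty)$ and supported in $[0,4]$, with $|\Phi(s)-\Phi(s')|\le C\omega(|s-s'|)$. Then
$$g_\lambda(\sigma)=\frac1{\sigma+\tau}+\frac1\tau\,\Phi\Big(\frac\sigma\tau\Big)\tag{1.2}$$
belongs to $\mathcal G(\omega)$, with $\nu=1$.

The error bound of [1] contains a term of order $\tau^{-1}m^{-3/4}$, so it gives consistency only for $\tau\gg m^{-3/4}$. Later analyses of general regularizations [5, 6] compare $T_{\mathbf x}+\tau$ with $L_K+\tau$ in operator norm. Without further assumptions on the kernel, this costs a power of $\log m$ when $\tau$ is of order $1/m$. For regularized least squares, leave-one-out identities avoid the logarithm [7, 8], but they rely on the special form of that algorithm. Almost sure consistency of an iterative method, with much earlier stopping, is proved in [9].

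We show that the necessary correction to the scale $1/m$ is exactly a truncated square Dini integral:
$$\Lambda(m)=1+\int_{1/m}^1\frac{\omega(h)^2}{h}\,dh=1+\int_0^{\log m}\omega(e^{-r})^2\,dr.$$

**Theorem 1.5.** *Let $\omega$ be a modulus and let $\lambda_m\to0$.*

*(i) Every regularization in $\mathcal G(\omega)$ is universally consistent along $(\lambda_m)$ if*
$$\liminf_{m\to\infty}\frac{m\lambda_m^\alpha}{\Lambda(m)}>0.\tag{1.3}$$

*(ii) If (1.3) fails, there are a regularization in $\mathcal G(\omega)$ of the form (1.2), a normalized Mercer kernel on $[0,1]$, and a distribution with $|y|\le1$ such that, for every $R>0$,*
$$\limsup_{m\to\infty}P\big(\|f_{\mathbf z}^{\lambda_m}-f_{\mathcal H}^+\|_\rho>R\big)\ge\frac1{24}.$$

Mean square convergence in (i) cannot be replaced by almost sure convergence, even for Hölder continuous profiles.

**Theorem 1.6.** *Let $\lambda_m^\alpha=1/m$, and let $\omega$ be a modulus with $\sup_h\omega(h)^2/h=\infty$, for instance $\omega(h)=\min\{h^\theta,1\}$ with $0<\theta<1/2$. There is a regularization in $\mathcal G(\omega)$ of the form (1.2) that is universally consistent along $(\lambda_m)$, but for which*
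$$\limsup_{m\to\infty}\|f_{\mathbf z}^{\lambda_m}-f_{\mathcal H}^+\|_\rho=\infty\quad\text{almost surely}$$
*for some normalized Mercer kernel on $[0,1]$ and some distribution with $|y|\le1$.*

Several ideas come from other subjects. Lemma 2.1 is a form of the creation and annihilation estimates for random matrices; see [10]. Lemma 2.4 combines approximation by functions of few variables, in the spirit of [11], with the hybrid argument for quantum search [12]. Lemma 4.2 implements binary search through the effective spectral gap principle of quantum query complexity [13].

Section 2 proves a dimension-free estimate for random operators, and Section 3 deduces Theorem 1.5(i). Section 4 constructs the counterexamples. Section 5 treats specific algorithms.

## 2. Some Lemmas

In this section $C,c>0$ are absolute constants, and $\mathcal H$ is a finite-dimensional complex Hilbert space. Let $\varepsilon$ be uniform on $\{-1,1\}^m$, and let $\varepsilon^i$ be $\varepsilon$ with its $i$th sign reversed. Put
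$$\partial_iv=\tfrac12\big(v(\varepsilon)-v(\varepsilon^i)\big),\qquad \|v\|_2^2=E\|v\|^2,\qquad J=\operatorname{diag}(1,-1).$$
A *sign sum of level $t>0$* is an operator
$$\Delta=\sum_{i=1}^m\varepsilon_ie_i^*Je_i,\qquad e_i:\mathcal H\to\mathbb C^2,\quad \sum_ie_i^*e_i\le1,\quad\|e_i\|_{\rm HS}^2\le\frac1t,$$
with deterministic $e_i$. In particular, $\|\Delta\|\le1$. Put $\mathcal D(v)^2=\sum_iE|e_i\partial_iv|^2$.

**Lemma 2.1.** *For all $\mathcal H$-valued functions $v,w$ of $\varepsilon$,*
$$|E\langle w,\Delta v\rangle|\le\mathcal D(w)\|v\|_2+\|w\|_2\mathcal D(v).\tag{2.1}$$
*If $v$ is a polynomial of degree at most $d$, then $\|\Delta v\|_2\le2\sqrt{(d+1)/t}\,\|v\|_2$.*

*Proof.* We have $E\varepsilon_iF=E\varepsilon_i\partial_iF$ and
$$\partial_i\langle e_iw,Je_iv\rangle=\langle e_i\partial_iw,Je_iv\rangle+\langle e_iw(\varepsilon^i),Je_i\partial_iv\rangle.$$
Summation and the Cauchy–Schwarz inequality give (2.1). In degree at most $d$, Parseval's identity gives $\mathcal D(v)^2\le(d/t)\|v\|_2^2$. Now take $w=\Delta v$. □

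The output of a spectral algorithm need not have low degree. We use the following property instead.

**Definition 2.2.** Let $L\ge1$. A function $v(\varepsilon)$ is *$L$-local* if there are *weights* $u_i(\varepsilon)\ge0$ such that $\|v\|_2\le L$, $E\sum_iu_i^2\le L^2$, and
$$\max\big\{\|v(\varepsilon')-v(\varepsilon)\|,\ u_I(\varepsilon')\big\}\le L|I|\,u_I(\varepsilon),\qquad u_I=\Big(\sum_{i\in I}u_i^2\Big)^{1/2},\tag{2.2}$$
whenever $\varepsilon'$ and $\varepsilon$ agree outside $I$.

A prime will denote evaluation at $\varepsilon'$.

**Lemma 2.3.** *Let $v$ be $L$-local with weights $u_i$.*

*(i) If $Q$ is deterministic, then $Qv$ is $L\max\{1,\|Q\|\}$-local.*

*(ii) $\Delta v$ is $3L$-local with weights $(u_i^2+|e_iv|^2)^{1/2}$.*

*(iii) For real $r$, $e^{\mathrm ir\Delta}v$ is $(3L+2|r|)$-local.*

*Proof.* Part (i) is immediate. Part (ii) follows from $\|(\Delta'-\Delta)v\|\le2(\sum_{i\in I}|e_iv|^2)^{1/2}$ and the triangle inequality.

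For (iii), put $v_\theta=e^{\mathrm i\theta r\Delta}v$ and $\bar u_i^2=u_i^2+\int_0^1|e_iv_\theta|^2d\theta$. Duhamel's formula gives
$$\|v_\theta'-v_\theta\|\le(L|I|+2|r|)\bar u_I,\qquad0\le\theta\le1.$$
Hence $\bar u_I'\le u_I'+\bar u_I+(L|I|+2|r|)\bar u_I$. Also $E\sum_i\bar u_i^2\le2L^2$. □

The next proof uses hypercontractivity [14, Theorems 9.21 and 9.22]: every real polynomial $F(\varepsilon)$ of degree at most $d$ satisfies $\|F\|_8\le7^{d/2}\|F\|_2$ and $\|F\|_2\le e^d\|F\|_1$.

**Lemma 2.4.** *Let $p\ge1$ be an integer with $\vartheta:=2\sqrt{2p/t}\le1$, and put $\varphi_j=\|\Delta^pe_j^*\|_{\rm HS}^2$. The weights of an $L$-local function satisfy*
$$E\sum_ju_j^2\varphi_j\le L^3(C\vartheta)^p.$$

*Proof.* By Lemma 2.1, $E\|\Delta^le_k^*\|_{\rm HS}^2\le\vartheta^{2l}$ for $l\le2p$. Thus
$$\pi_{jk}=\frac1{2p}\sum_{l=0}^{2p-1}\vartheta^{-2l}E\|e_j\Delta^le_k^*\|_{\rm HS}^2$$
is a symmetric matrix with row sums at most $1$. We have
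$$\partial_k\varphi_j=\varepsilon_k\sum_{l+l'=2p-1}\operatorname{tr}\big(e_j\Delta^le_k^*Je_k\,\Delta(\varepsilon^k)^{l'}e_j^*\big),$$
so $\|\partial_k\varphi_j\|_1\le2p\vartheta^{2p-1}\pi_{jk}$. Hypercontractivity yields
$$\|\partial_k\varphi_j\|_2\le(C\vartheta)^p\pi_{jk},\qquad\|\varphi_j\|_2\le(C\vartheta)^p.$$

For $r\ge0$, let $I_r(j)=\{j\}\cup\{k:\pi_{jk}>2^{-r}\}$. This set has at most $2^r$ elements, and each $k$ belongs to at most $2^r$ of the sets $I_r(j)$. Conditioning successively on the signs in $I_0(j),I_1(j),\dots$ gives a finite martingale decomposition $\varphi_j=\sum_{r\ge0}\psi_{jr}$. Each $\psi_{jr}$ has degree at most $2p$ and depends only on the signs in $I_r(j)$. For $r\ge1$,
$$\|\psi_{jr}\|_2^2\le\sum_{k\notin I_{r-1}(j)}\|\partial_k\varphi_j\|_2^2\le(C\vartheta)^{2p}2^{1-r}.$$
Consequently, $\|\psi_{jr}\|_8\le(C\vartheta)^p2^{-r/2}$ for all $r\ge0$.

Obtain $\varepsilon'$ by drawing the signs in $I=I_r(j)$ afresh. Then $\varepsilon'$ is independent of $\psi_{jr}(\varepsilon)$, and (2.2) gives $u_j(\varepsilon)\le L2^ru_I(\varepsilon')$. Therefore
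$$E\sum_ju_j^2\psi_{jr}^8\le L^24^r\sum_jEu_{I_r(j)}^2\,E\psi_{jr}^8\le L^42^{-r}(C\vartheta)^{8p}.$$
Hölder's inequality gives $E\sum_ju_j^2|\psi_{jr}|\le L^{9/4}2^{-r/8}(C\vartheta)^p$. Sum over $r$. □

We can now prove the main estimate. It is exponential in the level, polynomial in $L$, and independent of $m$ and of the dimension.

**Lemma 2.5.** *If $\Delta$ has level $t$ and $v$ is $L$-local, then*
$$\|\mathbf 1_{|\Delta|>1/2}\,v\|_2\le CL^3e^{-ct}.$$

*Proof.* Let $p=\lfloor c_0t\rfloor$, where $c_0$ is a small absolute constant. We may assume $t\ge\max\{128,1/c_0\}$. Put $v_q=\Delta^qv$ and $x_q=\|v_q\|_2$.

By Lemma 2.3(ii), $v_p$ is $L'$-local with $L'=3^pL$. Its weights $u_i$ dominate the weights of $v$ and all $|e_iv_l|$ with $l<p$. Put $\theta_i=\|\mathbf 1_{|\Delta|>1/8}e_i^*\|$. Then
$$\theta_i\le8^p\varphi_i^{1/2},\qquad\|e_i\Delta^q\|\le8^{-q}+\theta_i,\qquad\|e_i\Delta^le_i^*\|\le8^{-l}/t+\theta_i.$$
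For $q\le p$, the identity
$$\partial_iv_q=\Delta^q\partial_iv+\varepsilon_i\sum_{l<q}\Delta^le_i^*Je_i\,v_{q-1-l}(\varepsilon^i)$$
and (2.2) give
$$|e_i\partial_iv_q|\le8^{-q}\|\partial_iv\|+\frac1t\sum_{l<q}8^{-l}|e_iv_{q-1-l}(\varepsilon^i)|+(p+1)L'\theta_iu_i.$$
We have $E\sum_i\|\partial_iv\|^2\le L^4$. By Lemma 2.4, the last term contributes at most
$$(p+1)8^p(L')^{5/2}(C\vartheta)^{p/2}\le L^38^{-p}$$
to $\mathcal D(v_q)$, provided $c_0$ is small enough. Thus
$$\mathcal D(v_q)\le2L^38^{-q}+\frac1t\sum_{l<q}8^{-l}x_{q-1-l}.\tag{2.3}$$

We claim that $x_q\le X_q:=32L^34^{-q}$ for $q\le p$. This is clear for $q=0$. Suppose it holds up to some $q<p$. Then (2.3) gives $\mathcal D(v_k)\le(1/16+8/t)X_k\le X_k/8$ for $k=q,q+1$. By (2.1),
$$x_{q+1}^2\le\mathcal D(v_{q+1})x_q+x_{q+1}\mathcal D(v_q)\le\tfrac12X_{q+1}(X_{q+1}+x_{q+1}),$$
so $x_{q+1}\le X_{q+1}$. Finally, $\|\mathbf 1_{|\Delta|>1/2}v\|_2\le2^px_p\le32L^32^{-p}$. □

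## 3. Error Analysis

Fix a regularization in $\mathcal G(\omega)$ and $a_0>0$. The constant $C$ may now depend on these choices. Write $G=G_\lambda$ and
$$a=m\tau,\quad S=mT_{\mathbf x},\quad b=\sum_iy_iK_{x_i},\quad U=a(S+a)^{-1},\quad\beta=\|(S+a)^{-1/2}b\|_K.$$
Then $f_{\mathbf z}^\lambda=(S+a)^{-1}G(U)b$ and $\beta^2\le\sum_iy_i^2$.

**Proposition 3.1.** *If $a\ge a_0$ and $s_0\ge8$, then*
$$E\|f_{\mathbf z}^\lambda\|_\rho^2\le C\Big(s_0+\frac{\Lambda(m)}a\Big)\frac{E\beta^2}m+\frac C{s_0}\int y^2d\rho.$$

*Proof.* **Step 1: symmetrization.** Draw $2m$ independent observations $z_i^+,z_i^-$, and let the signs $\varepsilon_i$ select the sample from these pairs. Let $\mathcal H$ be the complexified span of the $2m$ kernel sections. Put
$$V_if=\frac{(f(x_i^+),f(x_i^-))}{\sqrt2},\quad\bar y_i=\frac{(y_i^+,y_i^-)}{\sqrt2},\quad P_i=\frac{1+\varepsilon_iJ}2,\quad\Sigma=\sum_iV_i^*V_i.$$
Then $S=2\sum_iV_i^*P_iV_i$ and $b=2\sum_iV_i^*P_i\bar y_i$.

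The unselected points form an independent sample, so $f=f_{\mathbf z}^\lambda$ satisfies $mE\|f\|_\rho^2\le2E\langle f,\Sigma f\rangle$. Condition on the pairs. By homogeneity, it suffices to assume $\sum_i|\bar y_i|^2=1$ and to prove
$$E\langle f,\Sigma f\rangle\le C\big(s_0+\Lambda(m)/a\big)E\beta^2+C/s_0,\tag{3.1}$$
where expectations are now over $\varepsilon$. Note that $\beta^2\le2$.

The operators $e_i=V_i(\Sigma+t)^{-1/2}$ define a sign sum $\Delta_t$ of level $t$, and
$$1+\Delta_t=(\Sigma+t)^{-1/2}(S+t)(\Sigma+t)^{-1/2}.$$
Put $W=1+\Delta_a$ and $\Theta=(\Sigma+a)^{-1/2}(S+a)$. Then $0<W\le2$, and for every $w\in\mathcal H$,
$$\|W^{-1}\Theta w\|^2=\langle w,(\Sigma+a)w\rangle,\qquad\|W^{-1/2}\Theta w\|^2=\langle w,(S+a)w\rangle.\tag{3.2}$$

**Step 2: small eigenvalues of $W$.** We claim that every $L$-local $v$ satisfies
$$\|\mathbf 1_{W\le1/s}\,v\|_2\le CL^3s^5e^{-cas},\qquad s\ge8.\tag{3.3}$$
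Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[0,1]$ and is supported in $[-1,2]$. Put
$$t=as/8,\qquad Q=(\Sigma+t)^{1/2}(\Sigma+a)^{-1/2},\qquad v_1=\chi(sW)v,\qquad v_2=Qv_1.$$
Since $1\le Q\le\sqrt s$ and $S+t\le(t/a)(S+a)$,
$$\langle v_2,(1+\Delta_t)v_2\rangle\le\frac ta\langle v_1,Wv_1\rangle\le\frac14\|v_2\|^2.$$
The left side is at least $\frac12\big(\|v_2\|^2-\|\mathbf 1_{|\Delta_t|>1/2}v_2\|^2\big)$. Hence
$$\|\mathbf 1_{W\le1/s}v\|\le\|v_2\|\le\sqrt2\,\|\mathbf 1_{|\Delta_t|>1/2}v_2\|.$$
By Fourier inversion, $v_2=\int\hat\chi(r)e^{\mathrm irs}Qe^{\mathrm irs\Delta_a}v\,dr$, with $\hat\chi$ rapidly decreasing. By Lemma 2.3, $Qe^{\mathrm irs\Delta_a}v$ is $\sqrt s(3L+2|r|s)$-local. Lemma 2.5 and Minkowski's inequality give (3.3).

**Step 3: resolvents are local.** Let $\zeta=\xi+\mathrm i\eta$ with $-1\le\xi\le2$ and $0<\eta\le1$. Put
$$R=(a-\zeta(S+a))^{-1}=(S+a)^{-1}(U-\zeta)^{-1},\qquad w_\zeta=w=Rb.$$
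We claim that $\Theta w$ is $C\eta^{-2}$-local with weights $u_i=|\bar y_i|+|V_iw|$.

We have $\|R\|\le1/(a\eta)$ and $\langle w,(S+a)w\rangle\le2\eta^{-2}$. In particular, $\|\Theta w\|\le2/\eta$. The resolvent identity gives
$$w'-w=R'\sum_{i\in I}(\varepsilon_i'-\varepsilon_i)V_i^*J(\bar y_i+\zeta V_iw),\qquad\|w'-w\|\le\frac{6\sqrt{|I|}}{a\eta}\,u_I.$$
Moreover,
$$u_I'\le u_I+\sqrt{|I|}\,\|w'-w\|,\qquad\Theta w=\zeta^{-1}(\Sigma+a)^{-1/2}(aw-b).$$
These relations prove (2.2) with $L=C\eta^{-2}$.

To bound the weights, put $r_i=|\bar y_i|+|P_iV_iw|$. Then $\sum_ir_i^2\le C\eta^{-2}$. Define $w_{(i)}$ by deleting the $i$th observation from $S$ and $b$, keeping $a$ fixed. The resolvent identity gives $\|w_{(i)}-w\|\le6r_i/(a\eta)$. Since $w_{(i)}$ does not depend on $\varepsilon_i$,
$$E|V_iw_{(i)}|^2=2E|P_iV_iw_{(i)}|^2.$$
Thus $E|V_iw|^2\le C\eta^{-2}Er_i^2$, and $E\sum_iu_i^2\le C\eta^{-4}$. This proves the claim.

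**Step 4: summation.** Extend $G$ by its endpoint values to $[-1,2]$, and by zero elsewhere. Let $G_\eta$ be its Poisson integral at height $\eta$. Splitting the integral at distance $\sqrt\eta$ shows that $|G-G_\eta|\le C\omega(\sqrt\eta)$ on the spectrum of $U$. Put
$$f_\eta=(S+a)^{-1}G_\eta(U)b=\frac1\pi\int_{-1}^2G(\xi)\operatorname{Im}w_{\xi+\mathrm i\eta}\,d\xi.$$
By (3.2), (3.3), and Step 3,
$$\|W^{-1/2}\Theta(f-f_\eta)\|\le C\omega(\sqrt\eta)\beta,\qquad\|\mathbf 1_{W\le1/s}\Theta f_\eta\|_2\le C\eta^{-6}s^5e^{-cas}.$$
Keep $c$ as in (3.3). For $s\in\{s_0,2s_0,4s_0,\dots\}$, let $\Pi_s=\mathbf 1_{1/(2s)<W\le1/s}$. Taking $\eta=e^{-cas/12}$ gives
$$E\|W^{-1}\Pi_s\Theta f\|^2\le Cs\,\omega(e^{-cas/24})^2E\beta^2+Cs^{12}e^{-cas}.\tag{3.4}$$

If $cas>\log m$, the first term can be omitted. Indeed, constant unit vectors are $1$-local and $\dim\mathcal H\le2m$, so (3.3) gives
$$P(\Pi_s\ne0)\le E\operatorname{tr}\Pi_s\le Cms^{10}e^{-2cas}\le Cs^{10}e^{-cas},$$
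while $\|W^{-1}\Pi_s\Theta f\|^2\le Cs$ for every $\varepsilon$.

By (3.2),
$$\langle f,\Sigma f\rangle\le Cs_0\beta^2+\sum_s\|W^{-1}\Pi_s\Theta f\|^2.$$
The second terms in (3.4) sum to at most $C/s_0$. Monotonicity of $\omega$ gives
$$\sum_{s:\ cas\le\log m}s\,\omega(e^{-cas/24})^2\le2\int_0^{(\log m)/(ca)}\omega(e^{-cas/24})^2ds\le\frac{C\Lambda(m)}a.$$
This proves (3.1). □

*Proof of Theorem 1.5(i).* For some $a_0>0$ and all large $m$, we have $a\ge a_0\Lambda(m)\ge a_0$. Take $0<\delta\le1$ and $f_0\in\mathcal H_K$ with $\|f_0-f_{\mathcal H}^+\|_\rho\le\delta$. With $r_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)$,
$$f_{\mathbf z}^\lambda-f_0=-r_\lambda(T_{\mathbf x})f_0+\tilde f,$$
where $\tilde f$ is computed from the outputs $y_i-f_0(x_i)$. Taking $\nu\le1/2$ in (1.1), we get
$$\|r_\lambda(T_{\mathbf x})f_0\|_\rho^2\le C\big(\tau^{2\nu}+\|L_K-T_{\mathbf x}\|\big)\|f_0\|_K^2.$$
The right side tends to zero in mean.

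We apply Proposition 3.1 to $\tilde f$. Put $\xi_i=y_i-f_{\mathcal H}^+(x_i)$ and $Z_m=m^{-1/2}\sum_i\xi_iK_{x_i}$. For the shifted outputs,
$$E\beta^2/m\le2\delta^2+2E\|(S+a)^{-1/2}Z_m\|_K^2.$$
Since $E\xi_iK_{x_i}=0$, the central limit theorem in Hilbert space shows that $(Z_m)$ is tight in $\mathcal H_0=\overline{\operatorname{ran}L_K}$. Also,
$$\|(S+a)^{-1/2}L_K\|\le m^{-1/2}+a_0^{-1/2}\|L_K-T_{\mathbf x}\|\to0\quad\text{almost surely}.$$
The uniformly bounded operators $(S+a)^{-1/2}$ therefore tend to zero uniformly on compact subsets of $\mathcal H_0$. Thus $\|(S+a)^{-1/2}Z_m\|_K^2\to0$ in probability. It also tends to zero in mean, because it is dominated by the uniformly integrable sequence $m^{-1}\sum_i\xi_i^2$.

We conclude that
$$\limsup_mE\|f_{\mathbf z}^{\lambda_m}-f_{\mathcal H}^+\|_\rho^2\le C_\rho(s_0\delta^2+1/s_0),$$
with $C_\rho$ independent of $\delta$ and $s_0$. Let $\delta\to0$ and then $s_0\to\infty$. □

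## 4. Lower Bounds

All examples are assembled from blocks. The $n$th *block*, with $q=2^{-n}$, is a finite set $X_n$ of total mass at most $q$. Each of its points carries an output in $[-1,1]$ and a Euclidean feature vector $\Psi(x)$ with $\|\Psi(x)\|^2\le q$.

Place $X_n$ in $(2^{-n},2^{1-n})$, and take the feature spaces of different blocks to be orthogonal. Put the remaining mass at $0$, with output and feature zero. Set $\Psi(1)=0$ and interpolate $\Psi$ linearly. Then $K(x,x')=\langle\Psi(x),\Psi(x')\rangle$ is a normalized Mercer kernel on $[0,1]$.

On $X_n$, the estimator is $\langle\hat w,\Psi(x)\rangle$, where
$$\hat w=g_\lambda(\hat T)\hat b,\qquad\hat T=\frac1m\sum_{x_i\in X_n}\Psi(x_i)\Psi(x_i)^T,\qquad\hat b=\frac1m\sum_{x_i\in X_n}y_i\Psi(x_i).$$
The blocks can therefore be studied separately. Since $\|f_{\mathcal H}^+\|_\rho\le1$, it suffices to make $\|f_{\mathbf z}^\lambda\|_\rho$ large. Write $a_m=m\lambda_m^\alpha$.

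### 4.1. Parameters below the Scale $1/m$

**Proposition 4.1.** *If $\liminf a_m=0$, every regularization has the property in Theorem 1.5(ii), for a suitable kernel and distribution.*

*Proof.* By (1.1), there is $C_1$ such that $\sigma g_\lambda(\sigma)\ge1/2$ for $C_1\tau\le\sigma\le1$. Use two points with scalar features. The first has mass $q/2$, output $1$, and feature $(4C_1\tau/q)^{1/2}$. The second has mass $1/m$, output $0$, and feature $\sqrt q$. For large $m$ with $a_m\le1$, this is a block.

With probability at least $1/4$, the second point is missed and the first has frequency in $[q/4,q]$. The prediction at the first point is then at least $1/2$, so
$$\|f_{\mathbf z}^\lambda\|_\rho^2\ge\frac qm\hat w^2\ge\frac{q^2}{16C_1a_m}.$$
For the $n$th block, choose $m\ge n$ so that this exceeds $n$. □

### 4.2. Proof of Theorem 1.5(ii)

By Proposition 4.1, we may assume $\liminf a_m>0$. Pass to a subsequence on which $a_m/\Lambda(m)\to0$. On it, $\tau\le(1+\log m)/m$ eventually.

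Let $j_0$ be a large absolute constant. For $j\ge j_0$, put $\delta_j=2^{-4^j}$ and $t_j=4^j/32$. Let $j_m$ be the largest $j$ with $\delta_j\ge m^{-1/20}$. Monotonicity of $\omega$ gives
$$\Lambda(m)\le C+C\sum_{j=j_0}^{j_m}4^j\omega(\delta_j)^2.$$
Multiplying $\omega(\delta_j)$ by a sufficiently slowly decreasing null sequence, we obtain $0<\omega_j\le\omega(\delta_j)$ with $\omega_j\downarrow0$ such that, along a further subsequence,
$$\Gamma_m/a_m\to\infty,\qquad\Gamma_m=\sum_{j=j_0}^{j_m}4^j\omega_j^2.\tag{4.1}$$

**The regularization.** Let $\mathcal J$ consist of the $i\ge j_0$ for which $\omega_i\ge4^{-i}$ and $\lfloor\log_2\omega_{i+1}\rfloor<\lfloor\log_2\omega_i\rfloor$. This set has three properties:

- $\sum_{i\in\mathcal J,\,i\ge j}\omega_i\le4\omega_j$ for every $j$.
- The ratio $\omega_i/\delta_i$ at least doubles from each element of $\mathcal J$ to the next.
- If $\omega_j\ge2\cdot4^{-j}$, some $i\in\mathcal J$ with $i\ge j$ has $\omega_i\ge\omega_j/2$.

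Let $\phi_{il}$ be the hat functions of height $1$ and half-width $\delta_i$ centered at the points of $\delta_i\mathbb Z\cap[1,3]$. With independent random signs $\xi_{il}$, put
$$\Phi=\sum_{i\in\mathcal J}\omega_i\sum_l\xi_{il}\phi_{il}.$$
The series converges uniformly. For $h=|s-s'|$, the first two properties give
$$|\Phi(s)-\Phi(s')|\le2\sum_{i\in\mathcal J}\omega_i\min\{1,h/\delta_i\}\le C\omega(h).$$
Thus (1.2) belongs to $\mathcal G(\omega)$ for every choice of signs.

**The block.** Take an orthonormal basis consisting of a vector $e_0$ and a number of groups. For each $j_0\le j\le j_m$ and each $s\in\delta_j\mathbb Z\cap[1,3]$, there is one group of $\delta_j^{-2}$ vectors, said to have order $j$ and position $s$. The dimension satisfies $d\le4m^{3/20}$.

Define a symmetric matrix $A_0$ by
$$\langle e_0,A_0e_0\rangle=2,\qquad\langle e,A_0e\rangle=s,\qquad\langle e,A_0e_0\rangle=(2^{-j}\delta_j^3)^{1/2}$$
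for each basis vector $e$ of order $j$ and position $s$, with all other entries zero. Its off-diagonal part has norm at most $1/2$, so $1/2\le A_0\le4$.

Choose an orthonormal basis $o_1,\dots,o_d$ whose sum is a positive multiple of $A_0^{-1/2}e_0$. The block has two kinds of points:

- There are $d$ *frequent points*, with masses $q/(2d)$, outputs $1$, and features $(2d\tau/q)^{1/2}A_0^{1/2}o_k$.
- For each basis vector $e$ of order $j$, there is a *rare point* with mass $t_j/m$, output $0$, and feature $\sqrt q\,e$.

For large $m$, this is a block. The frequent points contribute $\tau A_0$ to $E\hat T$, and $E\hat b=\varkappa e_0$ with $\varkappa^2\ge q\tau/4$.

Let $\mathcal E$ be the event that all counts of frequent points have relative error at most $m^{-1/4}$, and that at least $\frac12\delta_j^{-15/8}$ rare points are missed in every group of order $j$. A rare point of order $j$ is missed with probability at least $e^{-2t_j}\ge\delta_j^{1/8}$, and these events are negatively correlated. Chebyshev's inequality gives, for large $m$,
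$$P(\mathcal E^c)\le\frac{2d^2}{q\sqrt m}+12\sum_{j\ge j_0}\delta_j^{7/8}\le\frac12.$$

**The spectral measure.** On $\mathcal E$,
$$A:=\hat T/\tau=A_1+O(m^{-1/4}),\qquad\bar b:=\hat b/\varkappa=e_0+O(m^{-1/4}).$$
Here $A_1-A_0$ is diagonal and vanishes at $e_0$ and at the vectors of the missed points. Let $\mu$ be the spectral measure of $A$ at $\bar b$. Since $\|(A_1-2)e_0\|\le1/2$, we have $\mu([1,3])\ge1/2$ for large $m$.

Let $s$ be a position of order $j$, and put $\zeta=s+\mathrm i\delta_j$. The Schur complement formula reads
$$\langle e_0,(A_1-\zeta)^{-1}e_0\rangle^{-1}=2-\zeta-\sum_{e\ne e_0}\frac{\langle e,A_0e_0\rangle^2}{\langle e,A_1e\rangle-\zeta}.$$
All terms on the right have nonpositive imaginary part. The missed points of this group alone contribute at least $2^{-j-1}\delta_j^{1/8}$ in absolute value. Replacing $A_1,e_0$ by $A,\bar b$ changes the resolvent form by $O(m^{-1/4}\delta_j^{-2})=o(1)$. Hence
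$$\mu([s-2\delta_j,s+2\delta_j])\le5\delta_j\,|\langle\bar b,(A-\zeta)^{-1}\bar b\rangle|\le C2^j\delta_j^{7/8}.$$

For $i\ge j$, each $\phi_{il}$ is supported in such an interval. Since $\sum_l\phi_{il}\le1$, every unit vector $e$ satisfies
$$\sum_l|\langle e,\phi_{il}(A)\bar b\rangle|^2\le\sum_l\langle e,\phi_{il}(A)e\rangle\int\phi_{il}\,d\mu\le C2^j\delta_j^{7/8}.$$
Let $Q_j$ project onto the vectors of order at least $j$. Its kernel has dimension at most $4\delta_j^{-3/4}$. Also, $\sum_l\phi_{il}^2\ge1/2$ on $[1,3]$. Therefore
$$\sum_l\|Q_j\phi_{il}(A)\bar b\|^2\ge\frac14-C2^j\delta_j^{1/8}\ge\frac18,\qquad i\ge j.\tag{4.2}$$

**Conclusion.** We have $\hat w=(\varkappa/\tau)\big((1+A)^{-1}+\Phi(A)\big)\bar b$. The rare points give
$$\|f_{\mathbf z}^\lambda\|_\rho^2\ge Z:=\frac{3q}{4m}\sum_{j=j_0}^{j_m}t_j\|Q_j\hat w\|^2.$$
If $\omega_j\ge2\cdot4^{-j}$, then (4.2) and the third property of $\mathcal J$ give $E_\xi\|Q_j\hat w\|^2\ge\varkappa^2\omega_j^2/(32\tau^2)$. The other indices contribute at most $1$ to $\Gamma_m$. Thus, on $\mathcal E$,
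$$E_\xi Z\ge c\,q^2(\Gamma_m-1)/a_m.$$
By (4.1), we can choose $m=m_n\ge n$ for the $n$th block so that this is at least $2n$.

The variable $Z$ is the squared Hilbert norm of an affine function of the signs, so $E_\xi Z^2\le3(E_\xi Z)^2$. The Paley–Zygmund inequality gives $P_\xi(Z\ge n)\ge1/12$ on $\mathcal E$. The blocks do not depend on $\xi$. Hence the sampling probabilities
$$p_n(\xi)=P\big(\|f_{\mathbf z}^{\lambda_{m_n}}\|_\rho^2\ge n\big)$$
satisfy $E_\xi p_n\ge1/24$. By Fatou's lemma, one choice of signs has $\limsup_np_n\ge1/24$. □

### 4.3. Failure of Almost Sure Convergence

As the sample grows, directions with large Gram eigenvalues effectively disappear from the part of the spectrum where $\Phi$ acts. We use this to steer the estimator toward $2^\ell$ different directions in turn, using spectral resolution only of order $1/\ell$. Elements of a finite set $\Omega$ are identified with the coordinate vectors of $\mathbb R^\Omega$.

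**Lemma 4.2.** *Let $\ell\ge2$ and $N=2^\ell$. There are finite sets $\Omega\supset\Omega_1\supset\dots\supset\Omega_N$, distinct elements $o,v_1,\dots,v_N$ with $o,v_k\in\Omega_k$ and $v_k\notin\Omega_{k+1}$ for $k<N$, and a symmetric matrix $H$ on $\mathbb R^\Omega$ with the following properties. The compression $H_k$ of $H+v_kv_k^T$ to $\mathbb R^{\Omega_k}$ satisfies*
$$\|H\|,\|H_k\|\le4,\qquad\langle v_k,H_k^io\rangle=0\ \ (0\le i<\ell),\qquad\langle v_k,\phi(H_k)o\rangle\ge\frac16,$$
*where $\phi(s)=(1-20\ell|s|)_+$.*

*Proof.* Take the binary tree of depth $\ell$, with root $o$ and leaves $v_1,\dots,v_N$ from left to right. Let $\Omega$ consist of the nodes $\nu$, a *guard* $\nu'$ for every node, and a *balance* $\nu''$ for every internal node. Put $c_\nu=\ell^{-1/2}$ at the root and leaves, and $c_\nu=1$ elsewhere. Writing $\nu0,\nu1$ for the children of $\nu$, define
$$(Mx)_{\nu'}=x_\nu,\qquad(Mx)_{\nu''}=c_\nu x_\nu-c_{\nu0}x_{\nu0}-c_{\nu1}x_{\nu1},\qquad H=M+M^T-\sum_kv_kv_k^T.$$
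To obtain $\Omega_k$, remove the nodes all of whose leaves have index less than $k$. Also remove the guards of nodes having a leaf of index at most $k$. The norm bounds follow from $\|M\|\le3$. The second assertion holds because each multiplication by $H_k$ advances at most one generation.

The remaining nodes are those on the path from $o$ to $v_k$ and those to its right. Only the latter retain their guards. Let $M_k$ be the restricted map from nodes to guards and balances, and put $\psi=\sum_{\nu\text{ on the path}}c_\nu^{-1}\nu$. Then $M_k\psi=0$, $H_k\psi=0$, and $\|\psi\|^2=3\ell-1$.

Let $x$ be a vector on the remaining nodes, and let $F_0,\dots,F_\ell$ be the values $c_\nu x_\nu$ along the path. The guards bound the norm of the off-path part of $x$ by $\|M_kx\|$. Together with the balances, they give $\sum_i(F_i-F_{i+1})^2\le2\|M_kx\|^2$. Consequently,
$$\|x-F_0\psi\|^2\le(1+2\ell\|\psi\|^2)\|M_kx\|^2\le9\ell^2\|M_kx\|^2.$$
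Thus $\ker M_k=\mathbb R\psi$, and the nonzero singular values of $M_k$ are at least $1/(3\ell)$. It follows that
$$o=\frac{\sqrt\ell}{3\ell-1}\psi+H_kw,\qquad\|w\|\le3\ell,$$
for some $w$ supported on guards and balances, where $H_kw=M_k^Tw$. Applying $\phi(H_k)$ gives $\langle v_k,\phi(H_k)o\rangle\ge\frac13-\frac3{20}\ge\frac16$. □

*Proof of Theorem 1.6.* Replace $\omega$ by $\min\{\omega,h^{1/4}\}$. The hypothesis is preserved, and $\Lambda$ becomes bounded. Theorem 1.5(i) will therefore give universal consistency.

**The regularization.** Put $s_n=4^{-n}$. Depths $\ell=\ell_n$ will be chosen below. Let $\Phi$ be the sum of the hat functions with centers $s_n$, half-widths $h_n=s_n/(320\ell_n)$, and heights $\omega(h_n)$. Their supports are disjoint, so $\Phi$ is continuous with modulus $\omega$. Use (1.2), and write $\tilde g(s)=(1+s)^{-1}+\Phi(s)$.

Fix $n$, and put $A=s_n(1+H/16)$ and $A_k=s_n(1+H_k/16)$. Their spectra lie in $[3s_n/4,5s_n/4]$, which meets only the $n$th hat. Lemma 4.2 and the Neumann series give, for large $\ell$,
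$$\langle v_k,\tilde g(A_k)o\rangle\ge\omega(h_n)/6-2^{1-\ell}\ge\omega(h_n)/7.\tag{4.3}$$

**The block.** Let $b_1,\dots,b_d$ be an orthonormal eigenbasis of $A$, with eigenvalues $\sigma_i$. Take a large integer $R$, and put $m_k=R^{2k}$. For each $i$, form a *cell* with mass and output
$$p_i=\frac q4\Big(\langle o,b_i\rangle^2+\frac1d\Big),\qquad y=\frac{\sqrt q\,\langle o,b_i\rangle}{2\sqrt{p_i}}.$$
Divide the cells into so many points that the first $m_N$ draws repeat one of them with probability at most $1/R$.

For $v\in\Omega\setminus\Omega_N$, let $k(v)$ be the first $k$ with $v\notin\Omega_k$. A point of cell $i$ has the following feature coordinates:

- a coordinate used by no other point, equal to $\sqrt{\sigma_i}$;
- for each $v\in\Omega\setminus\Omega_N$, a shared coordinate equal to $R^{1/2-k(v)}\langle v,b_i\rangle/\sqrt{p_i}$;
- for each $k$, a shared coordinate, called the $k$th *probe*, equal to $\frac14\sqrt{s_n}\,R^{-k}\langle v_k,b_i\rangle/\sqrt{p_i}$.

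Add points $r_k$ with mass $\ell/(2m_k)$ and output $0$. The feature of $r_k$ equals $\sqrt q$ in the $k$th probe and vanishes elsewhere. For large $R$, this is a block.

Let $\mathcal E$ be the event that no cell point is repeated in the first $m_N$ draws and that, at each time $m_k$, the following two conditions hold. The counts of the cells and of $r_1,\dots,r_{k-1}$ have relative error at most $R^{-1/2}$. None of $r_{k+1},\dots,r_N$ has appeared. Chebyshev's inequality and a union bound give $P(\mathcal E)\to1$ as $R\to\infty$.

Let $\mathcal E_k$ be the event that $r_k$ is absent from draws $m_{k-1}+1,\dots,m_k$, with $m_0=0$. These events are independent, and their probabilities tend to $e^{-\ell/2}$. Hence
$$\liminf_{R\to\infty}P\Big(\mathcal E\cap\bigcup_k\mathcal E_k\Big)\ge1-\exp(-2^\ell e^{-\ell/2}).\tag{4.4}$$

**The estimator at time $m_k$.** Work on $\mathcal E\cap\mathcal E_k$, where $r_k$ has not appeared. Let $\mathsf X$ have the sampled features of the block as rows, and let $\mathbf y$ list their outputs. Since $\tau=1/m_k$,
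$$\hat w=\mathsf X^T\tilde g(\mathsf X\mathsf X^T)\mathbf y.$$
The vectors that are constant on each cell and on the copies of each $r_{k'}$ form an invariant subspace containing $\mathbf y$. Identify the normalized indicators with $b_i$ and with new unit vectors $r_{k'}$, $k'<k$.

Let $n_i$ and $n(r_{k'})$ denote the counts, and put $\hat Db_i=(n_i/(m_kp_i))^{1/2}b_i$. Then $\hat D\to1$ and $\mathbf y=\frac12\sqrt{qm_k}\,\hat Do$. On the invariant subspace, $\mathsf X\mathsf X^T$ is $A\oplus0$ plus the sum of the outer products of the columns
$$R^{k-k(v)+1/2}\hat Dv,\qquad\tfrac14\sqrt{s_n}\,R^{k-k'}\hat Dv_{k'}+\sqrt{q\,n(r_{k'})}\,r_{k'}.$$

As $R\to\infty$, the columns with $k(v)>k$ or $k'>k$ tend to zero. The $k$th probe column tends to $\frac14\sqrt{s_n}v_k$. The remaining columns have lengths tending to infinity, and their directions converge to a basis of
$$\operatorname{span}\big((\Omega\setminus\Omega_k)\cup\{r_1,\dots,r_{k-1}\}\big).$$
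Splitting off the span of these long columns and taking a Schur complement gives $(1+\mathsf X\mathsf X^T)^{-1}\to(1+A_k)^{-1}\oplus0$ on the invariant subspace. Since $\tilde g$ is continuous and vanishes at infinity, $\tilde g(\mathsf X\mathsf X^T)\to\tilde g(A_k)\oplus0$ there. All these limits are uniform on the event.

The $k$th probe coordinate of $\hat w$ therefore satisfies
$$\hat w_k/\sqrt{m_k}\to\tfrac18\sqrt{qs_n}\,\langle v_k,\tilde g(A_k)o\rangle.$$
By (4.3) and $\omega(h_n)\ge s_n\omega(1/\ell)/320$, for large $R$ the point $r_k$ alone gives
$$\|f_{\mathbf z}^{\lambda_{m_k}}\|_\rho^2\ge\frac{\ell q}{2m_k}\hat w_k^2\ge c\,q^2s_n^3\,\ell\,\omega(1/\ell)^2.$$

The hypothesis on $\omega$ lets us choose every $\ell_n$ so that the last quantity exceeds $n$ and the right side of (4.4) exceeds $1-2^{-n}$. This fixes $\Phi$. Then choose $R=R_n\ge n$ large enough. With probability at least $1-2^{-n}$, some $m\ge n$ has $\|f_{\mathbf z}^{\lambda_m}\|_\rho^2\ge n$. The Borel–Cantelli lemma completes the proof. □

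## 5. Thresholds for Specific Algorithms

Throughout this section, $\lambda_m\to0$.

### 5.1. The Classical Regularizations

**Corollary 5.1.** *Suppose a regularization belongs to $\mathcal G(\omega)$ with $\int_0^1\omega(h)^2h^{-1}dh<\infty$. It is universally consistent along $(\lambda_m)$ if and only if $\liminf m\lambda_m^\alpha>0$. This applies whenever $|g_\lambda'|\le C\tau^{-2}$.*

*Proof.* The equivalence follows from Theorem 1.5(i) and Proposition 4.1. Under the derivative bound, $|G_\lambda'(u)|\le Cu^{-3}$. By (1.1) with $\nu\le1$, also $|G_\lambda(u)-1|\le Cu^\nu$. For $u<u'=u+h$, use the first bound when $u\ge h^{1/4}$ and the second otherwise. This gives Hölder continuity with exponent $\nu/4$. □

The derivative bound is elementary for the first three algorithms below. For the last, it follows from Markov's inequality for polynomials.

| Algorithm | Regularization | Necessary and sufficient condition |
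|---|---|---|
| Regularized least squares | $(\sigma+\lambda)^{-1}$, $\alpha=1$ | $\liminf m\lambda_m>0$ |
| Coefficient regularization | $\sigma/(\sigma^2+\lambda)$, $\alpha=1/2$ | $\liminf m^2\lambda_m>0$ |
| Landweber iteration | $\lfloor1/\lambda\rfloor$ steps, $\alpha=1$ | $O(m)$ steps |
| Accelerated Landweber ($\nu$-method [2]) | $\lfloor\lambda^{-1/2}\rfloor$ steps, $\alpha=1$ | $O(\sqrt m)$ steps |

### 5.2. Logarithmic Moduli

For $\theta\ge0$, take $\omega(h)=(1+\theta+\log(1/h))^{-\theta}$ on $(0,1]$, extended as a constant. Evaluating $\Lambda$ gives the following.

**Corollary 5.2.** *All regularizations in this class are universally consistent along $(\lambda_m)$ if and only if, for some $c>0$ and all large $m$,*
$$m\lambda_m^\alpha\ge c\begin{cases}1,&\theta>1/2,\\ \log\log m,&\theta=1/2,\\(\log m)^{1-2\theta},&0\le\theta<1/2.\end{cases}$$

The case $\theta=0$ is the full class of Definition 1.1. For that class, the restriction $\lambda^\alpha\gg m^{-3/4}$ in [1] can be relaxed to $\lambda^\alpha\ge c(\log m)/m$, and no further.

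The necessity in Theorem 1.5 is a worst-case statement over kernels and over the class $\mathcal G(\omega)$. A particular kernel or regularization may allow a smaller parameter. We have not proved that the exponent $1/2$ in Theorem 1.6 is best possible.
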